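# A short convergence proof for the nonmonotone line search combination rule, under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hu and Wang state that the BFGS method with their nonmonotone combination rule drives the gradient to zero. As printed, this theorem is false. We give a planar counterexample with Lipschitz gradient and compact level sets in which every unit step is accepted. Their argument relies on a forcing condition and an angle condition, and neither follows from their hypotheses. Assuming these two conditions, we prove their full conclusion by one substitution and one telescoping sum. We also show that a safeguarded algorithm converges without these assumptions when the objective is bounded below and its gradient is uniformly continuous on the relevant level set.

## KEYWORDS

Unconstrained optimization; Nonmonotone line search; Combination rule; Global convergence; BFGS method; Counterexample.

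## INTRODUCTION

Let $f:R^n\to R$ be continuously differentiable. Line search methods approach the problem

$$\min_{x\in R^n} f(x) \tag{1}$$

through iterations of the form

$$x_{k+1}=x_k+\alpha_kd_k . \tag{2}$$

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The iteration stops if $g_k=0$, and limit statements refer to infinite runs. Hu and Wang [1] use the direction

$$d_k=\begin{cases}-H_kg_k, & \text{if } g_k^TH_kg_k>0,\\ -g_k, & \text{otherwise,}\end{cases} \tag{3}$$

where $H_0=I$ and, with $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$,

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{4}$$

Nonmonotone line searches go back to Grippo, Lampariello and Lucidi [2], who compare a trial value with the largest of several recent values. Sun, Han and Sun [3] analysed such searches with forcing functions, and Yu and Pu [4] used a convex combination of recent values. The rule of [1], which is related to the slackness technique of Hu and Liu [5], also inflates each term of the combination. Theorem 3.1 of [1] asserts that the iterates stay in a level set and that $\|g_k\|\to0$.

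**That theorem cannot be proved as printed.** Its proof uses two conditions, (A) and (B) below, and we show that the theorem fails if either is omitted. We therefore prove it with both stated as hypotheses. We then give a safeguarded algorithm for which they need not be assumed.

The proof in [1], which builds on [3,4], carries a bound involving all earlier decreases through an induction with nested sums. Grapiglia and Sachs [6] have a short telescoping proof for additive relaxations of the Armijo rule. For rules based on a window of recent values, however, they rely on a separate lemma from [7] and obtain $\liminf\|g_k\|=0$ for Lipschitz gradients. Our proof needs neither that induction nor that lemma. A substitution removes the inflation factors, and each decrease is then bounded by a difference of two terms of a monotone sequence.

The ingredients have precedents. The monotone window maximum comes from [2]. Absorbing a summable error into its tail is a standard device, which we use in multiplicative form. Sequences bounded by averages of their predecessors were studied by Copson [8]. A positive weight on the newest term is exploited by Babai and Lengyel [9] and in the analysis of agreement algorithms [10].

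Failure of BFGS on nonconvex functions is known from Dai [11], Mascarenhas [12] and Diao [13]. We borrow from this literature the idea of prescribing an orbit and fitting a function to it. Our example is more elementary than theirs because (3)–(4) allow $H_k$ to become indefinite.

## The combination rule and its hypotheses

Fix $\beta\ge1$, $\rho\in(0,\frac12)$, $\lambda\in(0,1]$, $S<\infty$ and an integer $M\ge1$. Put $m(k)=\min\{k,M-1\}$. For $0\le r\le m(k)$, let $\lambda_{kr}\ge0$ and $h_{kr}\ge0$ satisfy

$$\sum_r\lambda_{kr}=1,\qquad \lambda_{k0}\ge\lambda,\qquad \sum_{k=0}^\infty h_k\le S,\quad\text{where } h_k=\sum_r h_{kr}.$$

In [1] every weight must exceed $\lambda$. We need a lower bound only on the newest one.

**Assumption 1** *The continuously differentiable function $f$ is bounded on $\Omega=\{x: f(x)\le c|f_0|\}$, where $c\ge\beta^S$.*

The proof in [1] likewise takes $c=\beta^S$. Since $f>0$ outside $\Omega$, Assumption 1 implies $\inf f>-\infty$.

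**Combination rule.** *Given $d_k$ with $g_k^Td_k<0$, a step $\alpha_k\ge0$ is acceptable if*

$$f_{k+1}\le R_k-\delta_k, \tag{5}$$

*where*

$$R_k=\sum_{r=0}^{m(k)}\lambda_{kr}\,\beta^{h_{kr}\operatorname{sign}f_{k-r}}f_{k-r},\qquad \delta_k=-\rho\alpha_kg_k^Td_k\ge0 .$$

## A short proof of global convergence

**Definition 1** *A map $\sigma:[0,\infty)\to[0,\infty)$ is called forcing if $\sigma(t_i)\to0$ is possible only when $t_i\to0$.*

Put $t_k=-g_k^Td_k/\|d_k\|$. The two conditions used in [1] are the following.

**(A)** There is a forcing function $\sigma$ with $\delta_k\ge\sigma(t_k)$ for all $k$.

**(B)** There is $\gamma>0$ with $t_k\ge\gamma\|g_k\|$ for all $k$.

In [1], (A) is inequality (6), quoted from [3], and (B) is claimed as Lemma 3.1. The next lemma uses neither.

**Lemma 3.1** *Under Assumption 1, every sequence (2) satisfying (5) has $f_k\le\beta^S|f_0|$ for all $k$, and $\sum_k\delta_k<\infty$.*

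**Proof.** For $h\ge0$ let

$$\varphi_h(t)=\beta^{h\operatorname{sign}t}\,t=\max\{\beta^ht,\ \beta^{-h}t\}.$$

This function is convex in $t$ with slopes at least $\beta^{-h}$. It is nondecreasing in $h$, and $\varphi_a\circ\varphi_b=\varphi_{a+b}$. Set

$$S_k=\sum_{i\ge k}h_i,\qquad u_k=\varphi_{S_k}(f_k)\ge f_k,\qquad U_k=\max_{0\le r\le m(k)}u_{k-r}.$$

Apply $\varphi_{S_{k+1}}$ to $f_{k+1}+\delta_k\le\sum_r\lambda_{kr}\varphi_{h_{kr}}(f_{k-r})$. Use the slope bound on the left, and use convexity and $S_{k+1}+h_{kr}\le S_{k-r}$ on the right. This gives

$$u_{k+1}+\beta^{-S}\delta_k\le\sum_r\lambda_{kr}u_{k-r}\le\lambda u_k+(1-\lambda)U_k\le U_k. \tag{6}$$

Hence $U_k$ is nonincreasing, and $f_k\le U_k\le u_0\le\beta^S|f_0|$.

Now fix $k$. By (6), the gap $U_k-u_j$ is at least $\beta^{-S}\delta_k$ at $j=k+1$. For $j>k$, (6) and $U_j\le U_k$ give $U_k-u_{j+1}\ge\lambda(U_k-u_j)$. Since $U_{k+M}$ is one of $u_{k+1},\dots,u_{k+M}$, it follows that

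$$\lambda^{M-1}\beta^{-S}\delta_k\le U_k-U_{k+M}.$$

The right-hand sides telescope to at most $M(u_0-\inf f)$. ∎

**Theorem 3.1** *Let Assumption 1 hold, and let $\{x_k\}$ satisfy (2) and (5) with any descent directions, for example (3). Then $\{x_k\}\subset\Omega$. If (A) and (B) hold, then $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** Lemma 3.1 gives $x_k\in\Omega$ and $\delta_k\to0$. Then (A) gives $t_k\to0$, and (B) gives $\|g_k\|\to0$. ∎

## A safeguarded algorithm and exact tests

We first modify the method so that (A) and (B) need not be assumed. The modification also repairs a further defect of (5). The value $R_k$ can be smaller than $f_k$, for instance when $\beta=1$, $M=2$, the weights are equal and $f_k>f_{k-1}$. All sufficiently short steps are then rejected, so backtracking may not terminate. As in [4,14], we use $\max\{f_k,R_k\}$ instead. The direction test in Step 3 is also of a standard kind (see [14]).

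**Algorithm (S)**

**Step 1.** Choose $x_0$, $\gamma\in(0,1]$, $\kappa\in(0,1)$ and the parameters of (5). Put $H_0=I$ and $k=0$.

**Step 2.** Stop if $g_k=0$.

**Step 3.** Take $d_k=-H_kg_k$ if this vector satisfies

$$-g_k^Td_k\ge\gamma\|g_k\|\max\{\|g_k\|,\|d_k\|\}. \tag{7}$$

Otherwise take $d_k=-g_k$, which always satisfies (7).

**Step 4.** Let $\alpha_k$ be the first $\alpha$ among $1,\kappa,\kappa^2,\dots$ with

$$f(x_k+\alpha d_k)\le\max\{f_k,R_k\}+\rho\alpha g_k^Td_k .$$

**Step 5.** Define $x_{k+1}$ by (2). Use (4) if $s_k^Ty_k>0$, and put $H_{k+1}=H_k$ otherwise. Increase $k$ and return to Step 2.

**Theorem 4.1** *Under Assumption 1, every line search of Algorithm (S) terminates and $\{x_k\}\subset\Omega$. In an infinite run, every accumulation point is stationary. If also $\nabla f$ is uniformly continuous on $\Omega$, in particular if $\Omega$ is bounded, then $\|g_k\|\to0$.*

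**Proof.** Since $f$ is bounded below, there is a smallest $a_k>0$ such that $z_k=x_k+a_kd_k$ satisfies $\nabla f(z_k)^Td_k=\rho g_k^Td_k$. Integration gives

$$f(x_k+\alpha d_k)\le f_k+\rho\alpha g_k^Td_k\qquad(0\le\alpha\le a_k).$$

So Step 4 terminates with $\alpha_k\ge\min\{1,\kappa a_k\}$, and $f(z_k)\le f_k$.

Every step is an instance of (5): when $f_k>R_k$, take $\lambda_{k0}=1$ and all $h_{kr}=0$ for that $k$. Lemma 3.1 therefore gives $x_k,z_k\in\Omega$ and $\delta_k\to0$. By (7) and the Cauchy–Schwarz inequality,

$$\delta_k\ge\rho\gamma\|g_k\|\min\{\|g_k\|,\ \kappa\|z_k-x_k\|\},\qquad \|\nabla f(z_k)-g_k\|\ge(1-\rho)\gamma\|g_k\|.$$

Suppose that $\|g_k\|\ge\varepsilon>0$ along a subsequence. Along it, $z_k-x_k\to0$ while $\|\nabla f(z_k)-\nabla f(x_k)\|\ge(1-\rho)\gamma\varepsilon$. This is impossible if the subsequence of iterates converges, and also if $\nabla f$ is uniformly continuous on $\Omega$. ∎

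We now test the unmodified method (2)–(5) on two problems whose iterates are known exactly. In both, $f_k$ decreases. Hence $R_k\ge f_k$, and the Armijo inequality $f_{k+1}\le f_k-\delta_k$ implies (5) for every choice of the parameters.

**Example 1** *(Condition (A) cannot be omitted.)* Take $f(x)=x^2/2$ on $R$, $x_0=1$ and $\alpha_k=2^{-k-2}$. Then $H_k=1$, and (B) holds with $\gamma=1$. The Armijo inequality holds because $\alpha_k\le2(1-\rho)$. Yet $g_k=\prod_{i<k}(1-\alpha_i)\ge\frac12$.

Example 1 already contradicts the printed theorem, but backtracking would not choose its steps. The next example refutes convergence of Algorithm (I) of [1] itself, with stopping tolerance zero.

**Example 2** *(Condition (B) cannot be omitted.) There are a function on $R^2$ with Lipschitz gradient and compact level sets, and a starting point, with the following property. For all admissible parameters, the method (2)–(5) with $H_0=I$ accepts $\alpha_k=1$ at every iteration and satisfies (A), but $\inf_k\|g_k\|>0$.*

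**Proof.** We construct an orbit with a positive definite $H_0$, fit a function to it, and then change variables to make $H_0=I$.

Suppose that $s_k^Ty_k\ne0$ and that $w\neq0$ is orthogonal to $s_k$. Then $y_k,w$ form a basis of $R^2$. Thus (4) is the unique symmetric matrix satisfying

$$H_{k+1}y_k=s_k,\qquad w^TH_{k+1}w=w^TH_kw. \tag{8}$$

*The orbit for $k\ge1$.* Let $\theta=(1-\sqrt5)/2$, so that $\theta^2=\theta+1$. With $\xi=\xi_k=\theta^{k-1}$, prescribe

$$x_k=(\xi,-\xi^2),\quad f_k=\xi^2,\quad g_k=(\xi,1),\quad H_k=\begin{pmatrix}1&-\theta\xi\\-\theta\xi&2\theta\xi^2\end{pmatrix}.$$

Then

$$s_k=((\theta-1)\xi,\,-\theta\xi^2)=-H_kg_k,\qquad y_k=((\theta-1)\xi,\,0),\qquad g_k^Ts_k=-\xi^2 .$$

So (3) selects $d_k=s_k$. The unit step satisfies the Armijo inequality, since $f_{k+1}-f_k=\theta\xi^2<-\rho\xi^2$.

Next, $s_k^Ty_k=y_k^TH_ky_k=(\theta-1)^2\xi^2>0$. The identity $\theta^2(\theta-1)=\theta$ shows that $H_{k+1}y_k=s_k$ and that $w=(\theta^2\xi,1)$ is orthogonal to $s_k$. Finally,

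$$w^T(H_k-H_{k+1})w=2\theta(\theta-1)(\theta^2-\theta-1)\xi^2=0 .$$

Hence (8) holds.

*The first step.* Put

$$s_0=(-\theta/4,\ \theta/2),\quad x_0=x_1-s_0,\quad f_0=2,\quad g_0=(1,\ 3/4),\quad w=(2,1).$$

Then $y_0=(0,1/4)$, $w^Ts_0=0$ and $g_0^Ts_0=s_0^Ty_0=\theta/8<0$. Define a positive definite matrix $H_0$ on the basis $g_0,w$ by

$$g_0^TH_0g_0=-\theta/8,\qquad g_0^TH_0w=0,\qquad w^TH_0w=4-2\theta .$$

The vectors $H_0g_0$ and $-s_0$ have the same inner products with $g_0$ and $w$, so they are equal. Also $H_1y_0=s_0$ and $w^TH_1w=4-2\theta$, which is (8). The unit step is accepted because $1\le2+\rho\theta/8$. Note that $y_k^TH_ky_k>0$ for all $k\ge0$, so the square root in the form of (4) used in [1] is real.

*The function.* Let $\omega=-2\pi/\ln|\theta|$, which exceeds $3$, and define

$$q(\xi)=\xi^2\Big(2-\frac3\omega\sin(\omega\ln|\xi|)\Big),\quad q(0)=0,\qquad F(\xi,\zeta)=q(\xi)+\zeta+\big(\min\{\zeta+1,0\}\big)^2 .$$

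The derivative $q'$ is continuous, $q''$ is bounded on $R\setminus\{0\}$, and $q(\xi)\ge\xi^2$. So $F$ has a Lipschitz gradient and compact level sets. Since $q(\xi_k)=2\xi_k^2$ and $q'(\xi_k)=\xi_k$, the function $F$ has the prescribed values and gradients for $k\ge1$.

The first coordinate of $x_0$ is $1+\theta/4\in(\theta^2,1)$, so a small disc about $x_0$ contains no other iterate. Adding a smooth function supported in this disc gives a function $f$ that also has the prescribed value and gradient at $x_0$.

*The change of variables.* Write $H_0=LL^T$ and consider $\tilde f(x)=f(Lx)$. The data

$$\tilde x_k=L^{-1}x_k,\qquad \tilde g_k=L^Tg_k,\qquad \tilde H_k=L^{-1}H_kL^{-T}$$

satisfy (2)–(5) for $\tilde f$, with $\tilde H_0=I$ and unchanged $f_k$ and $\delta_k$. Since $\|g_k\|\ge1$, we have $\|\tilde g_k\|\ge1/\|L^{-1}\|$.

For $k\ge1$, the bound $\|s_k\|\ge|\xi_k|$ gives $\tilde t_k\le\|L\|\,|\xi_k|$, while $\delta_k=\rho\xi_k^2$. As $\delta_0>0$, (A) holds with $\sigma(t)$ a small multiple of $t^2$. Moreover $\tilde t_k\to0$, so (B), and with it Lemma 3.1 of [1], fails. ∎

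## CONCLUSIONS

The substitution $u_k=\beta^{S_k\operatorname{sign}f_k}f_k$ turns the combination rule into the averaging inequality (6). For an objective that is bounded below, this inequality gives both the level set bound and the summability of the decreases.

To conclude that $\|g_k\|\to0$, one also needs control of the steps and directions, which the hypotheses of [1] do not provide. Conditions (A) and (B) supply it, and so does Algorithm (S) when the gradient is uniformly continuous on $\Omega$.
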